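# Q-Learning for the Whittle Index Learns the Whole Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** QWI is a model-free algorithm that learns the Whittle indices of a discounted restless bandit by keeping one array of $Q$-values for each reference state. In this paper we ask how much of the model these arrays retain. For a finite indexable arm with distinct indices, we show that the limit of QWI determines both transition matrices and both reward vectors. Moreover, with polynomial stepsizes, the model decoded from the averaged iterates agrees almost surely with the empirical transition frequencies up to $o(n^{-1/2})$. Indexability cannot be replaced by genericity. We then prove an inversion formula on arbitrary standard Borel state spaces, and characterize the arms for which the inversion is stable. On such spaces, distinct indices guarantee recovery if and only if the discount factor is less than $1/2$.

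## 1 Introduction

In a Restless Multi-Armed Bandit Problem (RMABP), a controller activates $M$ out of $N$ Markovian arms at each step, and every arm moves whether or not it is activated. Whittle [18] proposed to rank the states of an arm by the subsidy for passivity that makes the two actions equally attractive. The resulting policy needs only one number per state, which suggests that it can be learned without learning the arm.

Several algorithms follow this idea. Avrachenkov and Borkar [2] gave a two time-scale $Q$-learning scheme for the average reward criterion, and Xiong and Li [19] analysed a neural version. Robledo, Borkar, Ayesta and Avrachenkov [16] introduced QWI and its neural counterpart QWINN for the discounted criterion. Charles-Rebuffé, Gast and Gaujal [5] instead estimate the transition matrices, and report that this needs far fewer samples.

Our question comes from counting what QWI stores. For an arm with $S$ states, its limit consists of $2S^2$ values $Q^x(s,a)$ and $S$ indices, tied by the $S$ equations $Q^x(x,0)=Q^x(x,1)$. This leaves $2S^2$ numbers. The arm has $2S(S-1)$ free transition probabilities and $2S$ rewards, which is also $2S^2$. *Is the table of QWI the model itself, written in other coordinates?*

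In general, different models can have the same values, as studied by Grimm et al. [9]. Batra [3] showed that even the optimal actions for all state-action rewards do not determine the kernel. The closest work to ours is by Letcher et al. [13], who recover the kernel from goal-conditioned $Q$-values by reading the Bellman equation as a linear system. For finite stochastic models, they prove uniqueness for generic families of rewards, and for rewards that span $\mathbb R^S$ when the policy or the discount factor is generic. For stochastic kernels on continuous spaces, they require a policy that does not depend on the goal, and leave the other case open. These results do not apply to QWI. Its rewards all lie on one line, and under a common policy its value functions would be collinear too. Any further information must come from changes of the optimal policy.

A related line of work starts with Ross [17] and Breeden and Litzenberger [4]: options of all strikes span all payoffs, and the second derivative of their price in the strike reveals a distribution. Ekström and Hobson [7], Hobson and Klimmek [10] and Klimmek [12] construct one-dimensional diffusions from parametrized optimal stopping values, the last through the Gittins index. We borrow the idea of differentiating twice, with the subsidy in place of the strike.

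This paper answers the question affirmatively. Theorem 3.1 computes the rank of the table of every finite indexable arm. Theorem 3.2 shows that the averaged iterates of QWI reproduce the model-based estimator to first order. Theorem 3.5 is an inversion formula for arbitrary stochastic kernels on general state spaces, with a constant that does not involve their size. For the family of rewards generated by a subsidy, it thus treats stochastic kernels together with reward-dependent policies. Proposition 3.3 and Theorem 3.6 show where recovery fails.

## 2 Restless Markovian Bandits

### 2.1 Problem formulation

Whittle's relaxation decouples the arms, so we consider a single one. It has a standard Borel state space $\mathcal S$, Markov kernels $P_0,P_1$ and bounded Borel rewards $r_0,r_1$, where action $0$ is passive. The discount factor $\gamma\in(0,1)$ is known. We put $H=1/(1-\gamma)$ and $A_a=I-\gamma P_a$. Functions carry the supremum norm and finite signed measures the total variation norm. We write $\mu f=\int f\,d\mu$.

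For a subsidy $t\in\mathbb R$, the Bellman equation is
$$Q_t(s,a)=r_a(s)+(1-a)t+\gamma P_aV_t(s),\qquad V_t(s)=\max_a Q_t(s,a).\tag{1}$$
Let $D_t=Q_t(\cdot,0)-Q_t(\cdot,1)$, with positive and negative parts $D_t^\pm$. Then
$$A_1V_t=r_1+D_t^+,\qquad A_0V_t=r_0+t+D_t^-.\tag{2}$$

The function $t\mapsto V_t(s)$ is a supremum of affine functions with slopes in $[0,H]$. It is therefore convex, with right derivative $W_t(s)\in[0,H]$. Substitution in (1) shows that $V_t=A_1^{-1}r_1$ for all sufficiently negative $t$, and $V_t=A_0^{-1}r_0+Ht$ for all sufficiently large $t$. In both ranges $D_t$ has slope $1$. If $\mathcal S$ is finite, all these functions are piecewise affine in $t$.

### 2.2 Whittle index and the QWI table

As in [8], the arm is *indexable* if there is a function $\lambda$, the Whittle index, such that
$$\operatorname{sgn}D_t(s)=\operatorname{sgn}(t-\lambda(s))\qquad\text{for all }s,t.\tag{3}$$
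The index is then bounded and Borel.

For each reference state $x$, QWI [16] updates
$$
\begin{aligned}
q^x_{n+1}(s_n,a_n)&=(1-\alpha(n))\,q^x_n(s_n,a_n)+\alpha(n)\Big(r_{a_n}(s_n)+(1-a_n)\lambda_n(x)+\gamma\max_b q^x_n(s_{n+1},b)\Big),\\
\lambda_{n+1}(x)&=\lambda_n(x)+\beta(n)\big(q_n^x(x,1)-q_n^x(x,0)\big),
\end{aligned}
$$
and leaves the other entries unchanged. The slow time-scale corresponds to the o.d.e. $\dot t=-D_t(x)$.

An equilibrium of QWI consists of a zero $\lambda(x)$ of $t\mapsto D_t(x)$ for each $x$, together with $Q^x=Q_{\lambda(x)}$. We call it a *table* of the arm and write $V^x=\max_aQ^x(\cdot,a)$. An indexable arm has exactly one table.

A table *determines the arm* if it is not a table of any other arm, indexable or not. It is *separating* if the only signed measure $\mu$ with $\mu(\mathcal S)=0$ and $\mu V^x$ independent of $x$ is $\mu=0$.

**Lemma 2.1.** *A separating table determines the arm. The converse holds if $\mathcal S$ is finite and some row $P_a(s,\cdot)$ is strictly positive.*

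*Proof.* The arms that share a given table are the solutions of
$$Q^x(s,a)-(1-a)\lambda(x)=r_a(s)+\gamma P_aV^x(s)\qquad\text{for all }x,s,a.\tag{4}$$
The difference $\mu$ between corresponding rows of two solutions has mass zero, and $\mu V^x$ does not depend on $x$. If the table is separating, the rows agree, and then so do the rewards. Conversely, given a nonzero $\mu$ of this kind, add $\eta\mu$ to the positive row for small $\eta>0$, and subtract $\gamma\eta\,\mu V^x$ from its reward. This preserves (4). ∎

## 3 Recovering the arm from the table

### 3.1 Tabular QWI

In this subsection $S=|\mathcal S|$ is finite.

**Theorem 3.1** (Rank of the table). *Suppose that the arm is indexable and that its index takes $d$ distinct values. Then $\mathbf 1$ and the differences $V^x-V^{x'}$ span a space of dimension exactly $d$. Hence the table is separating if and only if the indices are distinct, in which case it determines $P_0,P_1,r_0$ and $r_1$.*

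*Proof.* Let $t_1<\dots<t_d$ be the values of the index. By (3), $D_{t_1}^+=0$, so (2) gives
$$A_1(V_{t_k}-V_{t_1})=D^+_{t_k},\qquad k=2,\dots,d.$$
The support of this vector is exactly $\{s:\lambda(s)<t_k\}$, while $A_1\mathbf 1=(1-\gamma)\mathbf 1$ has full support. These $d$ supports are nonempty and strictly nested, so the $d$ vectors are linearly independent. Therefore $\mathbf 1$ and the $V_{t_k}-V_{t_1}$ are independent, and they span the space in question. ∎

Algorithm 1 recovers the arm from an approximate table. It minimizes the Bellman residual over models, as in [13], here by linear programming and with unknown rewards.

> **Algorithm 1: Decoding a QWI table**
>
> **Input:** estimates $\bar Q^x,\bar V^x,\bar\lambda(x)$ for all $x$.
>
> **For** each $(s,a)$, find a number $\tilde r$ and a probability vector $\tilde p$ that minimize
> $$\max_x\big|\bar Q^x(s,a)-(1-a)\bar\lambda(x)-\tilde r-\gamma\tilde p\,\bar V^x\big|.$$
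>
> **Output:** $\tilde r_a(s)=\tilde r$ and $\tilde P_a(s,\cdot)=\tilde p$.

QWI discards each transition after one use. The next result shows that its running averages nevertheless retain the transition frequencies. We take the exploration used in the experiments of [16], where the arm is activated independently at each step with probability $M/N\in(0,1)$. The proof is given in Appendix A.

**Theorem 3.2** (QWI reproduces the empirical model). *Suppose that the arm is indexable with distinct indices and that $P_0+P_1$ is irreducible. Run QWI along one trajectory, from any initial values, with*
$$\alpha(n)=n^{-\kappa},\qquad \beta(n)=n^{-\kappa'},\qquad \kappa>\tfrac12,\qquad 2\kappa-\tfrac12<\kappa'<1.$$
*Apply Algorithm 1 to the averages over $j\le n$ of $q_j^x$, $\max_a q^x_j(\cdot,a)$ and $\lambda_j(x)$. Let $\hat P_a$ be the empirical transition matrices of the first $n$ samples. Then, almost surely,*
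$$\tilde P_a-\hat P_a=o(n^{-1/2}),\qquad \tilde r_a-r_a=o(n^{-1/2}).$$

One may take, for instance, $\kappa=0.6$ and $\kappa'=0.9$. The theorem implies that $\sqrt n(\tilde P-P)$ has the same Gaussian limit as it has for the maximum likelihood estimator. To first order, the averaged iterates lose none of the information used by a model-based method.

QWI can also be run on a non-indexable arm, where different runs may reach different limits [6]. The parameter count of the introduction suggests that such a limit should still determine a generic arm. This is false, as we prove in Appendix B.

**Proposition 3.3.** *For every $\gamma>1/2$ there is a nonempty open set of seven-state arms, each of which has a table that does not determine it. In these tables the numbers $\lambda(x)$ are distinct, and each is a locally asymptotically stable equilibrium of $\dot t=-D_t(x)$.*

### 3.2 General state spaces

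QWINN is intended for large state spaces, so we now look for a statement that does not depend on $|\mathcal S|$. The proof of Theorem 3.1 passes from one index to the next. This is not possible when the indices fill an interval.

#### 3.2.1 Preliminary considerations

Let the arm be indexable. Its *marginal work* at $s$, in the terminology of Niño-Mora (see [14]), is the right derivative of $t\mapsto D_t(s)$ at the index:
$$w(s)=1+\gamma(P_0-P_1)W_{\lambda(s)}(s)\ge0,\qquad \underline w=\inf_s w(s).$$
For a finite arm, (3) and piecewise affinity give $\underline w>0$.

Let $\rho_s$ be the measure on $\mathbb R$ with distribution function $t\mapsto W_t(s)$. It has mass $H$. For a signed measure $\mu$, the second derivative of $t\mapsto\mu V_t$ is the measure
$$T\mu=\int\rho_s\,\mu(ds).$$

**Lemma 3.4.** *The functions $Q_t$, $t\in\mathbb R$, can be read from the table. The table is separating if and only if $T$ is injective.*

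*Proof.* By continuity, the table gives $Q_t$ on the closure of $\lambda(\mathcal S)$. On each complementary interval the optimal policy is constant, so $Q_t$ and $V_t$ are affine. On the two unbounded intervals, the slopes of $V_t$ are $0$ and $H$, and those of $Q_t(s,a)$ are $1-a$ and $1-a+\gamma H$.

It follows that $\mu V_t$ is constant on $\mathbb R$ exactly when $\mu(\mathcal S)=0$ and $\mu V^x$ is constant in $x$. The first condition is equivalent to $T\mu=0$. ∎

Let $\Pi_t$ be multiplication by the indicator of $\{\lambda\le t\}$, and define
$$G_t=\big(\Pi_tA_0+(I-\Pi_t)A_1\big)^{-1},\qquad J_t=G_t\Pi_tA_0,\qquad \Gamma g(s)=(A_1J_{\lambda(s)}g)(s).$$
Here $G_t$ is the discounted occupation kernel of the policy that is passive on $\{\lambda\le t\}$. Its Neumann series shows that $\|G_t\|\le H$ and that $J_tg(s)$ is jointly Borel in $(t,s)$. By construction,
$$A_0J_tg=A_0g\ \text{ on }\{\lambda\le t\},\qquad A_1J_tg=0\ \text{ on }\{\lambda>t\}.\tag{5}$$
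In particular, $J_tg=0$ for $t<\inf\lambda$ and $J_tg=g$ for $t\ge\sup\lambda$.

Differentiating (2) from the right gives
$$A_0W_t=1\ \text{ on }\{\lambda\le t\},\qquad A_1W_t=0\ \text{ on }\{\lambda>t\}.\tag{6}$$
Thus $W_t=J_t(H\mathbf 1)$. By (5),
$$\Gamma g(s)=A_0g(s)+\gamma(P_0-P_1)J_{\lambda(s)}g(s).$$
Since $\|J_t\|\le(1+\gamma)H$, we obtain
$$\Gamma(H\mathbf 1)=w,\qquad \|\Gamma g\|\le K\|g\|,\qquad K:=\frac{(1+\gamma)^2}{1-\gamma}.\tag{7}$$

#### 3.2.2 Inversion formula

**Theorem 3.5** (Inversion). *Let the arm be indexable.*

*(a) Suppose that $\lambda$ is injective and $\underline w>0$. For every bounded Borel $g$ there is a Borel function $\phi$ on $\mathbb R$, with $\|\phi\|\le K\|g\|/\underline w$, such that*
$$g(s)=\int\phi\,d\rho_s\qquad\text{for all }s.\tag{8}$$
*Consequently, for all $(s,a)$ and all signed measures $\mu$,*
$$\gamma P_ag(s)=\int\phi\;d\big(\partial_t^2Q_t(s,a)\big),\qquad \|\mu\|\le\frac K{\underline w}\,\|T\mu\|,\tag{9}$$
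*and the table determines the arm.*

*(b) If the table is separating, then $\lambda$ is injective and $w>0$ everywhere. If $\|\mu\|\le C\|T\mu\|$ for all $\mu$, then $\underline w\ge(1-\gamma)/C$.*

The hypotheses of (a) are therefore necessary and sufficient for $T$ to have a bounded inverse on its range. The best constant is $1/\underline w$, up to factors that depend only on $\gamma$. Note that (8) involves only the table, and that any bounded solution $\phi$ can be used in (9).

The proof represents $J_tg$ as a Stieltjes integral against $W_t$. For one particular reward, a representation of this kind is a hypothesis of Niño-Mora's verification theorem [14]. Here we derive it for every $g$.

*Proof.* (a) Define $\phi(\lambda(s))=\Gamma g(s)/w(s)$, and $\phi=0$ outside $\lambda(\mathcal S)$. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse [11, Corollary 15.2]. So $\phi$ is Borel, and its bound follows from (7).

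Fix $s$ and write $\ell=\lambda(s)$. Using (5) separately for $t<\ell$ and for $t\ge\ell$, we get
$$J_tg(s)=\Gamma g(s)\,1_{\{t\ge\ell\}}+\gamma P_1J_{t\wedge\ell}\,g(s)+\gamma P_0(J_{t\vee\ell}-J_\ell)g(s).\tag{10}$$
On bounded Borel functions $f(s,u,v)$ with $u\le v$, define the positive operator
$$\mathcal Lf(s,u,v)=\gamma\int P_1(s,ds')f(s',u\wedge\ell,v\wedge\ell)+\gamma\int P_0(s,ds')f(s',u\vee\ell,v\vee\ell).$$
It splits the interval $(u,v]$ at the index of the current state. Put
$$\sigma=1_{\{u<\lambda(s)\le v\}},\qquad \chi=1_{\{u<v\}},\qquad j=J_vg(s)-J_ug(s),\qquad m=\rho_s((u,v]).$$
Taking increments in (10), for $g$ and for $H\mathbf 1$, gives
$$j=\sigma\,\Gamma g+\mathcal Lj,\qquad m=\sigma w+\mathcal Lm.\tag{11}$$

The second identity holds for all intervals, so it is an identity of measures:
$$\rho_s=w(s)\delta_\ell+\gamma1_{(-\infty,\ell]}\int P_1(s,ds')\rho_{s'}+\gamma1_{(\ell,\infty)}\int P_0(s,ds')\rho_{s'}.$$
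Integrating $\phi1_{(u,v]}$ against it shows that $\tilde j=\int_{(u,v]}\phi\,d\rho_s$ also satisfies the first identity in (11). Hence $E=j-\tilde j$ satisfies $E=\mathcal LE$. It is bounded and vanishes when $u=v$, so
$$|E|\le\|E\|\,\mathcal L^k\chi\qquad\text{for every }k.$$

The operator $\mathcal L$ has norm $2\gamma$, so we cannot conclude by contraction. However, both pieces of $(u,v]$ are nonempty only if $u<\ell<v$. Therefore $\mathcal L\chi\le\gamma\chi+\gamma\sigma$. By (11), each such split uses up at least $\underline w$ of the mass $m$. Precisely, $f=\chi+(\gamma/\underline w)m$ is nonnegative and satisfies
$$\mathcal Lf\le\gamma\chi+\gamma\sigma+\frac{\gamma}{\underline w}(m-\sigma w)\le f-(1-\gamma)\chi.$$
Iterating gives $(1-\gamma)\sum_k\mathcal L^k\chi\le f<\infty$. Thus $\mathcal L^k\chi\to0$ pointwise, and $E=0$. Taking $u<\inf\lambda$ and $v\ge\sup\lambda$ yields (8).

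Integrating (8) gives $\mu g=\int\phi\,d(T\mu)$. The supremum over $\|g\|\le1$ is the inequality in (9). The choice $\mu=P_a(s,\cdot)$ gives the formula in (9), because $\partial_t^2Q_t(s,a)=\gamma T\mu$ by (1). Lemmas 3.4 and 2.1 complete the proof of (a).

(b) Fix $x$, and put $t=\lambda(x)$ and $\zeta=\delta_xA_1G_t$. By the definition of $G_t$, the measure $\Gamma_x=\delta_x\Gamma$ has the two expressions
$$\Gamma_x=\zeta\Pi_tA_0=\big(\delta_x-\zeta(I-\Pi_t)\big)A_1.$$
By (6), the first gives $\Gamma_xW_u=\zeta\Pi_t\mathbf 1=w(x)$ for $u\ge t$, and the second gives $\Gamma_xW_u=0$ for $u<t$. Hence
$$T\Gamma_x=w(x)\,\delta_{\lambda(x)}.\tag{12}$$

The second expression also shows that $\Gamma_xA_1^{-1}$ restricts to $\delta_x$ on $\{\lambda=t\}$. So $\|\Gamma_x\|\ge1-\gamma$, and $\Gamma_x,\Gamma_{x'}$ are linearly independent whenever $x\ne x'$ have the same index. By (12), a zero of $w$ or a tie between indices therefore produces a nonzero element of the kernel of $T$. Finally, the assumed inequality applied to $\Gamma_x$ gives $1-\gamma\le Cw(x)$. ∎

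For finite arms, distinct indices suffice at every discount factor. On general spaces there is a sharp threshold, and the uniform bound on $w$ cannot be weakened to positivity.

**Theorem 3.6** (Critical discount factor). *If $\gamma<1/2$, every arm is indexable, and its table is separating if and only if its index is injective. For every $\gamma\ge1/2$, there are two different indexable arms with the same table, with an injective index and with $w>0$ everywhere.*

*Proof.* If $\gamma<1/2$, the right derivative of $D_t(s)$ is at least $1-\gamma H=(1-2\gamma)/(1-\gamma)>0$. This gives indexability, which is known in this range [1], and also $\underline w>0$. Theorem 3.5 then applies. The arms for $\gamma\ge1/2$ are constructed in Appendix C. ∎

#### 3.2.3 Observations and practical implications

Theorem 3.5 quantifies how errors in a finite table affect the decoded model.

**Corollary 3.7.** *Let a finite indexable arm have distinct indices $t_1<\dots<t_S$. If every input of Algorithm 1 is within $\varepsilon$ of its true value, then for all $(s,a)$,*
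$$\|\tilde P_a(s,\cdot)-P_a(s,\cdot)\|_1\le\frac{24K\varepsilon}{\gamma\underline w}\sum_{k=1}^{S-1}\frac1{t_{k+1}-t_k}.$$

*Proof.* The true arm has residual at most $3\varepsilon$ in Algorithm 1. The output therefore has residual at most $6\varepsilon$ in the exact equations (4). Let $\mu$ be the difference of the two rows. On $[t_k,t_{k+1}]$, the slope of $t\mapsto\mu V_t$ has absolute value at most $12\varepsilon/(\gamma(t_{k+1}-t_k))$, and outside $[t_1,t_S]$ it is zero. Since $\|T\mu\|$ is at most twice the sum of these absolute values, (9) gives the claim. ∎

The dependence on the gaps cannot be improved. Take all rows uniform, $r_1=0$ and $r_0(k)=-t_k$, so that $w=1$. Let $f$ interpolate $f(t_k)=(-1)^k\varepsilon$ linearly and be constant outside $[t_1,t_S]$. Let $\mu(k)$ be the jump of its slope at $t_k$, so that $\mu V_t=f(t)-f(t_1)$. For small $\varepsilon$, add $\mu$ to every row and $\gamma f(t_1)$ to every reward. By (1), $Q_t$ changes by $\gamma Hf(t)$. Thus the indices are unchanged and the table moves by at most $\gamma H\varepsilon$, while each row moves by $4\varepsilon\sum_k(t_{k+1}-t_k)^{-1}$.

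Theorem 3.1 also limits exact compression by QWINN. Suppose that a network is locally Lipschitz in its $p$ parameters $\theta$ and represents exactly the values $Q^x$ of an indexable arm with distinct indices. Solving the nonsingular system (4) expresses that arm as a locally Lipschitz function of $(\theta,\lambda)\in\mathbb R^{p+S}$. If $p+S<2S^2$, the arms represented in this way form a Lebesgue null set. The architecture of [16], with hidden layers of sizes $(100,200,100)$, has $p=40802$, so this happens for $S\ge144$. Structured arms, or approximate tables, may still be compressible.

## 4 Examples

We apply the results to the three problems used in [16].

### 4.1 Restart problem

The five indices reported in [16] are distinct, so the table determines the arm.

More generally, consider an indexable arm on any state space with $P_1(s,\cdot)=\nu$ for all $s$. By (6), the function $U=W_t-\gamma\nu W_t=A_1W_t$ vanishes on $\{\lambda>t\}$. On $\{\lambda\le t\}$ it satisfies
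$$A_0U=1-(1-\gamma)\gamma\nu W_t\ge1-\gamma.$$
Taking the infimum shows that $U\ge0$, and then $U\ge1-\gamma$ on $\{\lambda\le t\}$. Hence $\underline w\ge1-\gamma$. Similarly, a rested arm ($P_0=I$) has $W_t=H$ on $\{\lambda\le t\}$, so $\underline w\ge1$. For both classes, an injective index guarantees recovery at every discount factor.

### 4.2 Deadline scheduling problem

Of the $130$ states, the $13$ with no remaining work share one index. The $63$ whose remaining work is positive and smaller than the deadline share another. There are thus at most $56$ different vectors $V^x$, and the table is not separating.

### 4.3 Circular problem

Here $\mathcal S=\{0,1,2,3\}$, the rewards are $(-1,0,0,1)$ and $\gamma=0.9$. The arm stays in place with probability $0.6$. Otherwise it moves forward around the circle if active, and backward if passive. Solving (1) gives the following rounded values.

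| $x$ | $\lambda(x)$ | $V^x(0)$ | $V^x(1)$ | $V^x(2)$ | $V^x(3)$ | $Q^x(0,1)$ |
|---|---|---|---|---|---|---|
| 3 | −0.865 | −1.811 | 0.463 | 0.592 | 0.756 | −1.811 |
| 0 | −0.439 | −0.665 | 1.927 | 2.463 | 3.147 | −0.665 |
| 1 | 0.439 | 5.098 | 4.944 | 6.318 | 8.073 | 3.533 |
| 2 | 0.865 | 7.896 | 8.060 | 8.189 | 10.463 | 6.165 |

The last column equals $-1+0.9\,(0.6\,V^x(0)+0.4\,V^x(1))$. By Theorem 3.1, this is its only representation of the form (4), and it returns the reward and the active transitions at state $0$.

Robledo et al. observe that the Whittle index policy is not optimal here for $N=3$ and $M=1$. The table from which that policy is read nevertheless determines the optimal policy, at the cost of solving the coupled problem.

## 5 Conclusions

For a finite indexable arm with distinct indices, the table learned by QWI is an invertible encoding of the model, and the averaged iterates reproduce the empirical model to first order. On general state spaces, stable inversion holds exactly when the index is injective and the marginal work is bounded away from zero. The second condition is automatic for $\gamma<1/2$, for restart arms and for rested arms.

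For $\gamma\ge1/2$, we have not characterized uniqueness among arms with $w>0$ and $\underline w=0$. It would also be useful to know which belief-state arms satisfy the hypotheses of Theorem 3.5, and whether the inversion formula extends to the average reward criterion.

## A Proof of Theorem 3.2

We first prove a crude convergence rate, without assuming that the iterates are bounded. We then adapt the summation argument of Polyak and Juditsky [15].

Fix $x$, and write $\theta_n=(q_n,\lambda_n)=(q_n^x,\lambda_n(x))$ and $\theta^*=(Q^x,\lambda(x))$. The triples $Y_n=(s_n,a_n,s_{n+1})$ form a finite irreducible Markov chain. Let $\pi$ be its stationary law, with marginals $\pi(s,a)>0$.

The update has the form $q_{n+1}=q_n+\alpha(n)h(\theta_n,Y_n)$, with $h$ Lipschitz in $\theta$. Its mean $\bar h=\sum_y\pi(y)h(\cdot,y)$ is
$$\bar h(q,t)(s,a)=\pi(s,a)\Big[r_a(s)+(1-a)t+\gamma P_a\max_bq(\cdot,b)(s)-q(s,a)\Big].$$

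Put $\xi_n(y)=1_{\{Y_n=y\}}-\pi(y)$. The Poisson equation of the chain gives
$$\xi_n(y)=Z_n+z_{n-1}-z_n,\tag{13}$$
where $z_n$ is bounded and $Z_n$ is a bounded martingale difference for the filtration of $(Y_n)$. The sequence $\theta_n$ is predictable for this filtration.

**Step 1: a rate.** The assumptions imply $\kappa<3/4$, so we can fix $\delta$ with
$$\kappa-\tfrac12<\delta<\min(\kappa/3,\ \kappa'-\kappa).$$
For a time $m$, put
$$\ell=\lceil m^{2\kappa/3}\rceil,\qquad m^+=m+\ell,\qquad \eta=\ell\alpha(m),\qquad \eta'=\ell\beta(m).$$
Then $\eta\sim m^{-\kappa/3}$, $\eta'\le\eta m^{-\delta}$ and $\ell/m=o(\eta')$. By (13), Azuma's inequality and the Borel–Cantelli lemma, almost surely
$$\Big|\sum_{m\le n<m^+}\xi_n(y)\Big|\le C\sqrt{\ell\log m}$$
for all $y$ and all large $m$. We work on this event.

Within the block $[m,m^+]$, the stepsizes change by a relative amount $O(\ell/m)$. Gronwall's inequality gives $\|\theta_n-\theta_m\|\le C\eta(1+\|\theta_m\|)$. Hence
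$$
\begin{aligned}
q_{m^+}&=q_m+\eta\big[\bar h(\theta_m)+O\big(m^{-\delta}(1+\|\theta_m\|)\big)\big],\\
\lambda_{m^+}&=\lambda_m+\eta'\big[q_m(x,1)-q_m(x,0)+O\big(m^{-\delta}(1+\|\theta_m\|)\big)\big].
\end{aligned}
$$

Let $e_m=\|q_m-Q_{\lambda_m}\|$ and $u_m=|\lambda_m-\lambda(x)|$. We use three facts.

- The map $q\mapsto q+\eta\bar h(q,t)$ has fixed point $Q_t$ and contracts by the factor $1-\eta(1-\gamma)\min\pi(s,a)$.
- The map $t\mapsto Q_t$ is Lipschitz. In particular, $1+\|\theta_m\|\le C(1+e_m+u_m)$.
- The ratio $D_t(x)/(t-\lambda(x))$ lies between two positive constants. Indeed, $D_t(x)$ is piecewise affine, satisfies (3), and has slope $1$ for large $|t|$.

They give constants $0<c\le C$ such that, for all large $m$,
$$
\begin{aligned}
e_{m^+}&\le(1-c\eta)e_m+C\eta\,m^{-\delta}(1+e_m+u_m),\\
u_{m^+}&\le(1-c\eta')u_m+C\eta'\big[e_m+m^{-\delta}(1+e_m+u_m)\big].
\end{aligned}
$$

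Put $L=4C/c$, and suppose that for some $B\ge L$,
$$e_m\le Bm^{-\delta},\qquad u_m\le LBm^{-\delta}.\tag{14}$$
If $(1+L)m^{-\delta}\le1/L$, then $1+e_m+u_m\le2B/L$, and so
$$e_{m^+}\le(1-c\eta/2)Bm^{-\delta},\qquad u_{m^+}\le(1-c\eta'/2)LBm^{-\delta}.$$
Since $\ell/m=o(\eta')$, (14) passes from $m$ to $m^+$ for all $m\ge m_0$, where $m_0$ does not depend on $B$. Choose $B$ so that (14) holds at $m_0$. Induction over consecutive blocks, together with the bound within each block, gives
$$\theta_n-\theta^*=O(n^{-\delta})\qquad\text{a.s.}\tag{15}$$

**Step 2: averaging.** Summation by parts and (15) give
$$\sum_{j\le n}h(\theta_j,Y_j)=\sum_{j\le n}j^\kappa(q_{j+1}-q_j)=O(n^{\kappa-\delta})=o(\sqrt n).$$
Put $b_j(y)=h(\theta_j,y)-h(\theta^*,y)$. Since $\bar h(\theta^*)=0$, the left side equals
$$\sum_{j\le n}\bar h(\theta_j)+\sum_{j\le n}h(\theta^*,Y_j)+\sum_y\sum_{j\le n}\xi_j(y)b_j(y).\tag{16}$$

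We have $b_j=O(j^{-\delta})$ and $b_{j+1}-b_j=O(j^{-\kappa})$. As $\sum_j\|b_j\|^2/j<\infty$, the martingale $\sum_jZ_jb_j/\sqrt j$ converges almost surely. Kronecker's lemma then gives $\sum_{j\le n}Z_jb_j=o(\sqrt n)$. Summation by parts gives $\sum_{j\le n}(z_{j-1}-z_j)b_j=O(n^{1-\kappa})$. By (13), the last term of (16) is therefore $o(\sqrt n)$.

Let $\hat\pi(s,a)$ be the empirical frequency of $(s,a)$, and let $\bar Q^x,\bar V^x,\bar\lambda(x)$ be the averages in the statement. Dividing coordinate $(s,a)$ of (16) by $n$, we obtain
$$\pi(s,a)\Big[r_a(s)+(1-a)\bar\lambda(x)+\gamma P_a\bar V^x(s)-\bar Q^x(s,a)\Big]+\hat\pi(s,a)\,\gamma(\hat P_a-P_a)V^x(s)=o(n^{-1/2}).$$
By (13) and Azuma's inequality, $\hat\pi-\pi$ and $\hat P_a-P_a$ are almost surely $O(\sqrt{\log n/n})$. By (15), $\bar V^x-V^x=O(n^{-\delta})$. We may thus replace $\hat\pi$ by $\pi$ and $V^x$ by $\bar V^x$, which yields
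$$\bar Q^x(s,a)-(1-a)\bar\lambda(x)=r_a(s)+\gamma\hat P_a\bar V^x(s)+o(n^{-1/2}).\tag{17}$$

**Step 3: decoding.** Equation (17) holds for every $x$. So $(r_a(s),\hat P_a(s,\cdot))$ has residual $o(n^{-1/2})$ in Algorithm 1, and the minimizer does too. Their difference $(c,\mu)$ satisfies $\mu\mathbf 1=0$ and
$$\max_x|c+\gamma\mu\bar V^x|=o(n^{-1/2}).$$
By Theorem 3.1, the map $(c,\mu)\mapsto(c+\gamma\mu V^x)_x$ is injective on $\mathbb R\times\{\mu:\mu\mathbf 1=0\}$. Since $\bar V^x\to V^x$, the corresponding maps with $\bar V^x$ are uniformly bounded below for large $n$. Hence $(c,\mu)=o(n^{-1/2})$. ∎

## B Proof of Proposition 3.3

We take $r_1=0$. Start with four absorbing states $z_c$, $c\in\{0,2,4,6\}$, with $r_0(z_c)=-c$. They have $D_t(z_c)=t-c$ and $V_t(z_c)=H(t-c)^+$. Let $\mathcal F$ be the space of functions on $[0,6]$ spanned by $1$ and by the functions $t\mapsto V_t(s)$ of the states built so far.

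**Adding a state.** Any $f\in\mathcal F$ can be written as $f(t)=c+\xi V_t$. Since $V_t(z_6)=0$ on $[0,6]$, we may take $\xi$ of mass zero. For small $\eta>0$ there are then probability vectors $\nu_0,\nu_1$ with $\eta\xi=(2\gamma-1)(\nu_0-\nu_1)$. Add a state $s$ with $r_0(s)=\eta c$ and
$$\gamma P_1(s,\cdot)=(1-\gamma)\delta_{z_0}+(2\gamma-1)\nu_1,\qquad \gamma P_0(s,\cdot)=(1-\gamma)\delta_{z_6}+(2\gamma-1)\nu_0.$$
The earlier values are unchanged, and $D_t(s)=\eta f(t)$ on $[0,6]$. By (2), the enlarged space $\mathcal F$ contains $f^+$.

**The arm.** Write $[y_0,y_2,y_4,y_6]$ for the piecewise affine function with these values at $0,2,4,6$. All such functions belong to the initial space $\mathcal F$. Add states $s_1,s_2,s_3$ in turn, using
$$f_1=[-1,1,-1,1],\qquad f_2=1-|f_1|-\tfrac12[1,1,5,5],\qquad f_3=1-|f_1|-\tfrac12[5,1,1,5].$$
This is allowed because $|f_1|=2f_1^+-f_1$. The zeros of $f_1$ are $1,3,5$. The function $f_2$ is nonnegative exactly on $[\frac12,\frac32]$, and $f_3$ exactly on $[\frac52,\frac72]$.

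Choose the table with
$$\lambda(z_c)=c,\qquad\lambda(s_1)=5,\qquad\lambda(s_2)=\tfrac12,\qquad\lambda(s_3)=\tfrac52.$$
At $t=\lambda(x)$, the function $D_t(x)$ vanishes with positive slope, and $D_t(s)\ne0$ for $s\ne x$. Moreover, $D_{\lambda(x)}(s_i)<0$ for $i=2,3$ and $x\ne s_i$.

**Perturbation.** For all nearby arms and all $t$ in a small interval around $\lambda(x)$, the signs of $D_t(s)$ for $s\ne x$ are unchanged. On this interval $D_t(x)$ equals one of two affine functions, according to the action at $x$. Their coefficients depend continuously on the arm, so both slopes stay positive. Thus $D_t(x)$ is increasing there and has a unique zero, which is locally asymptotically stable.

These zeros are distinct and define a table in which $D^+_{\lambda(x)}(s_2)=D^+_{\lambda(x)}(s_3)=0$ for all $x$. The measure $\mu=(\delta_{s_2}-\delta_{s_3})A_1$ is nonzero and has mass zero. By (2), $\mu V^x=r_1(s_2)-r_1(s_3)$ for every $x$, so the table is not separating. The nearby arms with strictly positive kernels form a nonempty open set, and Lemma 2.1 applies to each of them. ∎

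## C Proof of Theorem 3.6 for $\gamma\ge1/2$

**The state space.** Identify a sequence $(x_i)_{i\ge1}$ with digits in $\{0,1,2\}$ with the number $\sum_ix_i4^{-i}$. This map is injective and preserves the lexicographic order. For a finite word $u$, let $m_u$ be the law of $u$ followed by independent uniform digits from $\{0,2\}$. Then
$$m_u=\tfrac12(m_{u0}+m_{u2}).\tag{18}$$
Let $\mathcal S$ be the Borel set of sequences in which the digit $1$ occurs at least once and finitely often. Each state has a unique form $x=u1\omega$ with $\omega\in\{0,2\}^{\mathbb N}$. The measures $m_{u1}$ are mutually singular probability measures on $\mathcal S$.

For $n\ge0$, put
$$\epsilon_n=2^{-n-3},\qquad b_n=\frac{1-\epsilon_n}2,\qquad c_n=\prod_{j\ge n}(1-\epsilon_j)\ge\frac34.$$
For a word $u$ of length $n$, define
$$R_u=c_nm_u+\sum_{k\ge0}\ \sum_{v\in\{0,2\}^k}b_n\cdots b_{n+k-1}\,\epsilon_{n+k}\,m_{uv1}.\tag{19}$$
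This is a probability measure on the sequences that begin with $u$. By (18),
$$R_u=\epsilon_nm_{u1}+b_n(R_{u0}+R_{u2}).\tag{20}$$

**The arm.** Let $p_n=(1-\gamma)b_n/(\gamma(1-b_n))$. It is less than $1$ because $b_n<1/2\le\gamma$. For $x=u1\omega$ with $|u|=n$, set
$$P_1(x,\cdot)=(1-p_n)\delta_x+p_nm_{u01},\qquad P_0(x,\cdot)=(1-p_n)\delta_x+p_nm_{u21}.$$
Then
$$A_1f(x)=\frac{1-\gamma}{1-b_n}\big(f(x)-b_nm_{u01}f\big),$$
and the same holds for $A_0$ with $m_{u21}$. Introduce the probability measures
$$\tau_x^-=\frac{\epsilon_n\delta_x+b_nR_{u0}}{1-b_n},\qquad\tau_x^+=\frac{\epsilon_n\delta_x+b_nR_{u2}}{1-b_n}.$$
They are carried by $(-\infty,x]$ and $[x,\infty)$ respectively, and both have an atom at $x$. Take $r_1=0$ and $r_0(x)=-\int y\,\tau_x^-(dy)$.

**Its value function.** Define
$$F_t(x)=H\int(t-y)^+\,\big(\epsilon_n\delta_x+b_nR_{u0}+b_nR_{u2}\big)(dy).$$
By (20), $m_{u1}F_t=H\int(t-y)^+R_u(dy)$ for every word $u$. Consequently,
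$$A_1F_t(x)-r_1(x)=\int(t-y)^+\tau_x^+(dy),\qquad A_0F_t(x)-r_0(x)-t=\int(y-t)^+\tau_x^-(dy).$$
Both expressions are nonnegative. The first vanishes exactly for $t\le x$, and the second exactly for $t\ge x$. So $F_t$ solves (1), and $V_t=F_t$. By (2), the arm is indexable, with
$$\lambda(x)=x,\qquad w(x)=\frac{\epsilon_n}{1-b_n}>0,\qquad Tm_{u1}=HR_u.$$

**An element of the kernel of $T$.** Write (19) as $R_u=\sum_vB(u,v)m_v$, where $B$ is a stochastic matrix indexed by the finite words. Its diagonal entries are at least $3/4$. Acting on row vectors in $\ell^1$, it therefore satisfies $\|I-B\|\le1/2$ and is invertible. With $e_u$ the unit vectors, put
$$z=\big(e_\emptyset-\tfrac12e_0-\tfrac12e_2\big)B^{-1},\qquad\mu=\sum_uz_um_{u1}.$$
Then $z\ne0$, and $\mu\ne0$ by mutual singularity. By (18),
$$T\mu=H\big(m_\emptyset-\tfrac12m_0-\tfrac12m_2\big)=0.$$
Thus $\mu(\mathcal S)=0$. Since $V_t=0$ for $t\le0$, we also have $\mu V_t=0$ for all $t$.

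Scale $\mu$ so that its positive and negative parts $\mu^\pm$ are probability measures. Add one state with $r_1=0$ and $r_0=1$. From this state, let both actions lead to $\mu^+$ in the first arm and to $\mu^-$ in the second. The new state has index $-1$ and $w=1$. The two arms are different, have injective indices and positive marginal work, and have the same $Q_t$ for every $t$. ∎
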